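\documentclass[a4paper,11pt,DIV=11,abstract=on]{scrartcl}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\dx}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\weakly}{\rightharpoonup}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\OT}{OT}
\DeclareMathOperator{\KL}{KL}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title{Between Optimal Transport and Discrepancy:\\ An Elementary Proof of Both Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Entropic regularization with parameter $\eps$ connects two ways of comparing measures: optimal transport for $\eps \to 0$ and kernel discrepancies for $\eps \to \infty$.
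Neumayer and Steidl described the optimal dual potentials in both limits, for arbitrary probability measures on a compact space and Lipschitz costs.
We give a short proof of their theorem which starts from the definitions.
The potentials are constructed by a monotone iteration truncated to a fixed interval, and each limit then follows from one pointwise estimate.
No subsequence is extracted, and no duality, fixed point or extension theorem is invoked.
The proof covers every continuous cost and yields error bounds that do not depend on the measures.
\end{abstract}

\section{Introduction}

Discrepancies compare two measures by testing them against the unit ball of a reproducing kernel Hilbert space.
They serve as worst case errors in numerical integration \cite{NW2010} and, under the name maximum mean discrepancy, as test statistics \cite{GBRSS2012}.
Optimal transport (OT) compares measures by the cost of moving one onto the other \cite{S2015}.
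Its entropic regularization $\OT_\eps$, popularized in \cite{C2013}, gives rise to the Sinkhorn divergences, which have OT and discrepancies as their two extreme cases \cite{FSVATP2019,RGC2017}.

Neumayer and Steidl \cite[Prop.~5.8]{NS2020} established this picture for the dual variables.
As $\eps \to \infty$, the normalized optimal potentials converge uniformly to averages of the cost.
As $\eps \to 0$, each of their accumulation points extends to an optimal dual pair for OT, and $\OT_\eps \to \OT$.
Their proof obtains the optimal plan from weak compactness and lower semi-continuity, the dual problem from the Fenchel--Rockafellar theorem, and the potentials from the Arzel\`a--Ascoli theorem.
The first limit is then computed by l'H\^opital's rule.
The second one uses the convergence of soft minima to minima, the non-expansiveness of the soft $c$-transform and Tietze's theorem.

Other proofs are available for parts of this result.
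For large $\eps$, one can expand the exponential in the optimality conditions, as in Peyr\'e's notes \cite{P2025}.
For small $\eps$, Nutz and Wiesel \cite[Lem.~2.5, Prop.~3.2]{NW2021} combine the Arzel\`a--Ascoli theorem with the Borel--Cantelli lemma.
Both arguments presuppose existence of the potentials and duality.
These can be obtained by the direct method for the dual problem \cite{DG2020}.
Brannan and Gerolin \cite{BG2027} carry out this approach, and the limit $\eps \to 0$, for integrable costs by means of weak compactness in $L^1$.

In this note, we prove the whole theorem, including existence, uniqueness and duality, without compactness arguments in spaces of functions or measures.
The deepest tools are Fubini's theorem and dominated convergence.
Everything rests on the function
\[
u_\eps(x,y) = \hat\varphi_\eps(x) + \hat\psi_\eps(y) - c(x,y),
\]
for which $e^{u_\eps/\eps}$ has integral one in each variable.
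Bounding the integrand by polynomials gives the limit $\eps \to \infty$.
Restricting the integral to a small set gives the limit $\eps \to 0$.
The result is Proposition~\ref{prop:main}, which contains \cite[Prop.~5.8]{NS2020} and does not require the cost to be Lipschitz, symmetric or non-negative.

The ingredients have the following sources.
The truncated iteration in Lemma~\ref{lem:exist} and the identity \eqref{eq:mass} go back to Fortet \cite{F1940}, see \cite{EP2018,L2019}.
There, in a more general setting, the lower truncation level decreases with the iteration, and much of the work consists in showing that the limit does not degenerate.
We observe that a fixed interval whose length is the oscillation of $c$ suffices, so that this step disappears.
The verification argument in Lemma~\ref{lem:dual} and the use of $c$-transforms are standard \cite{DG2020,S2015}.
Our estimate for large $\eps$ is the expansion mentioned above with an explicit remainder.
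Bounds on the optimal density by the inverse mass of a small ball were used by Stromme \cite{St2023} to study sample complexity.
We integrate such a bound against an arbitrary transport plan.
This replaces both the compactness argument and the block approximation of plans \cite{CDPS2017}, from which rates for $\eps \to 0$ are usually derived \cite{CPT2022,GCBCP2019}.

Sections~\ref{sec:prelim}--\ref{sec:OT} fix the notation for measures, discrepancies and OT.
The theorem is proved in Section~\ref{sec:reg}.
In Section~\ref{sec:sink}, we deduce the results of \cite{NS2020} on discrepancy potentials and on $\Gamma$-convergence, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Measures}
Throughout, $(\X,\dist)$ is a compact metric space and $\mu,\nu$ belong to the set $\mathcal P(\X)$ of Borel probability measures.
We write $\Pi(\mu,\nu)$ for the set of probability measures on $\X^2$ with marginals $\mu$ and $\nu$, and $(\varphi \oplus \psi)(x,y) \coloneqq \varphi(x) + \psi(y)$.
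The space $C(\X)$ carries the maximum norm $\|\cdot\|_\infty$.
Every open ball centered in $\supp(\mu)$ has positive $\mu$-measure.
Hence, a continuous function that vanishes $\mu$-a.e.\ vanishes on all of $\supp(\mu)$.
For $r>0$, let $N(r) < \infty$ be the least number of Borel sets of diameter at most $r$ that partition $\X$.

\paragraph{Cost function}
We fix any $c \in C(\X^2)$ and denote its \emph{oscillation} and its \emph{modulus of continuity} by
\begin{align*}
M &\coloneqq \max c - \min c,\\
\omega(r) &\coloneqq \max\bigl\{|c(x,y) - c(x',y')| : \dist(x,x') + \dist(y,y') \le r\bigr\}.
\end{align*}
Then $\omega \le M$, and $\omega(r) \to 0$ as $r \to 0$.

\paragraph{Kullback--Leibler divergence}
If $\pi \in \mathcal P(\X^2)$ has a density $\sigma$ with respect to $\mu \otimes \nu$, we set
\[
\KL(\pi,\mu\otimes\nu) \coloneqq \int_{\X^2} \sigma \log \sigma \dx(\mu\otimes\nu),
\]
where $0 \log 0 = 0$. Otherwise, the value is $+\infty$.
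For $s \ge 0$ and $t \in \R$, we have
\begin{equation}\label{eq:young}
s \log s - s - st + e^t \ge 0, \qquad \text{with equality if and only if } s = e^t.
\end{equation}
This is clear for $s=0$, and for $s>0$ the left-hand side equals $s(e^\tau - 1 - \tau)$ with $\tau = t - \log s$.
The choice $t=0$ shows that $\KL \ge 0$.

\section{Discrepancies}\label{sec:discr}

This section is needed only for Corollary~\ref{cor:discr}.
Let $K \in C(\X^2)$ be symmetric and \emph{positive definite}, i.e., $\sum_{i,j} a_i a_j K(x_i,x_j) \ge 0$ for all finite families of points $x_i \in \X$ and weights $a_i \in \R$.
Let $H_K \subset C(\X)$ be its reproducing kernel Hilbert space.
With $\xi \coloneqq \mu - \nu$, the \emph{discrepancy} is
\[
\mathcal D_K(\mu,\nu) \coloneqq \max_{\|\varphi\|_{H_K} \le 1} \int_\X \varphi \dx \xi .
\]
Since $|\varphi(x)| \le \|\varphi\|_{H_K} K(x,x)^{1/2}$, the integral is a bounded functional of $\varphi$ and is represented by some $m \in H_K$.
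Testing with $K(\cdot,y)$ and with $m$ gives
\begin{equation}\label{eq:discr}
m(y) = \int_\X K(x,y) \dx \xi(x), \qquad
\mathcal D_K^2(\mu,\nu) = \|m\|_{H_K}^2 = \int_{\X^2} K \dx(\xi\otimes\xi).
\end{equation}
If $\mathcal D_K(\mu,\nu) > 0$, the unique maximizer is $\hat\varphi_K \coloneqq m/\|m\|_{H_K}$.

\section{Optimal transport}\label{sec:OT}

The Kantorovich problem is
\[
\OT(\mu,\nu) \coloneqq \inf_{\pi \in \Pi(\mu,\nu)} \int_{\X^2} c \dx\pi .
\]
If $\varphi,\psi \in C(\X)$ satisfy $\varphi \oplus \psi \le c$, then integration against the plans $\pi \in \Pi(\mu,\nu)$ yields
\begin{equation}\label{eq:weak}
\int_\X \varphi \dx\mu + \int_\X \psi \dx\nu \le \OT(\mu,\nu).
\end{equation}
A pair of this kind with equality in \eqref{eq:weak} maximizes the left-hand side, and we call it an \emph{optimal dual pair}.
It is enough to find such a pair on the supports.

\begin{lemma}\label{lem:ext}
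Let $\varphi \in C(\supp(\mu))$ and $\psi \in C(\supp(\nu))$ satisfy $\varphi\oplus\psi \le c$ on $\supp(\mu)\times\supp(\nu)$ and give equality in \eqref{eq:weak}.
Then $(\varphi,\psi)$ extends to an optimal dual pair in $C(\X)^2$.
\end{lemma}

\begin{proof}
The functions
\[
\bar\varphi(x) \coloneqq \min_{y \in \supp(\nu)} \{c(x,y) - \psi(y)\}, \qquad
\bar\psi(y) \coloneqq \min_{x \in \X} \{c(x,y) - \bar\varphi(x)\}
\]
have modulus of continuity $\omega$ and satisfy $\bar\varphi \oplus \bar\psi \le c$ on $\X^2$.
Moreover, $\bar\varphi \ge \varphi$ on $\supp(\mu)$ by assumption, and $\bar\psi \ge \psi$ on $\supp(\nu)$ by the definition of $\bar\varphi$.
As $(\bar\varphi,\bar\psi)$ obeys \eqref{eq:weak}, both inequalities are equalities almost everywhere, and hence on the supports.
\end{proof}

\section{Regularized optimal transport}\label{sec:reg}

For $\eps>0$, the regularized problem reads
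\[
\OT_\eps(\mu,\nu) \coloneqq \inf_{\pi \in \Pi(\mu,\nu)} P_\eps(\pi), \qquad
P_\eps(\pi) \coloneqq \int_{\X^2} c \dx\pi + \eps \KL(\pi,\mu\otimes\nu),
\]
and we set $\OT_\infty(\mu,\nu) \coloneqq \int_{\X^2} c \dx(\mu\otimes\nu)$.
The \emph{optimal potentials} are the maximizers in $C(\X)^2$ of
\[
D_\eps(\varphi,\psi) \coloneqq \int_\X \varphi \dx\mu + \int_\X \psi \dx\nu
- \eps \int_{\X^2} \bigl(e^{(\varphi\oplus\psi - c)/\eps} - 1\bigr) \dx(\mu\otimes\nu).
\]
A constant can be moved from $\varphi$ to $\psi$ without changing $D_\eps$.
As in \cite{NS2020}, we fix it by requiring
\begin{equation}\label{eq:norm}
\int_\X \varphi \dx\mu = \tfrac12 \OT_\infty(\mu,\nu).
\end{equation}
We first solve the marginal equations, also known as the Schr\"odinger system, and then check that the solution is optimal.

\begin{lemma}\label{lem:exist}
For every $\eps>0$, there is a pair $(\hat\varphi_\eps,\hat\psi_\eps) \in C(\X)^2$ with \eqref{eq:norm} such that $u_\eps \coloneqq \hat\varphi_\eps\oplus\hat\psi_\eps - c$ satisfies, for all $x,y,y' \in \X$,
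\begin{gather}
\int_\X e^{u_\eps(x,\cdot)/\eps} \dx\nu = 1 = \int_\X e^{u_\eps(\cdot,y)/\eps} \dx\mu, \label{eq:marg}\\
|u_\eps(x,y) - u_\eps(x,y')| \le 2\omega\bigl(\dist(y,y')\bigr), \qquad |u_\eps(x,y)| \le 2M. \label{eq:reg}
\end{gather}
\end{lemma}

\begin{proof}
For bounded Borel functions $f$ on $\X$, define
\[
T_\mu f(y) \coloneqq -\eps\log\int_\X e^{(f - c(\cdot,y))/\eps} \dx\mu, \qquad
T_\nu f(x) \coloneqq -\eps\log\int_\X e^{(f - c(x,\cdot))/\eps} \dx\nu .
\]
Moving the argument by a distance $r$ changes each integrand by a factor between $e^{-\omega(r)/\eps}$ and $e^{\omega(r)/\eps}$.
Thus, $T_\mu f$ and $T_\nu f$ have modulus of continuity $\omega$, and in particular oscillation at most $M$.
Both operators reverse the pointwise order, so $A \coloneqq T_\nu T_\mu$ preserves it.
Integrating $e^{(f \oplus T_\mu f - c)/\eps}$ against $\mu\otimes\nu$ in the two possible orders, we find
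\begin{equation}\label{eq:mass}
\int_\X e^{(f - Af)/\eps} \dx\mu = 1 .
\end{equation}

Let $[t] \coloneqq \max\{0,\min\{t,M\}\}$ be the truncation to $[0,M]$, and iterate
\[
f_0 \coloneqq 0, \qquad f_{n+1} \coloneqq [Af_n].
\]
Since $f_1 \ge f_0$, the sequence increases, and it is bounded by $M$.
By dominated convergence, its pointwise limit satisfies $f = [Af]$.
Now $Af$ has oscillation at most $M$, so it cannot leave $[0,M]$ on both sides.
Therefore, either $f \le Af$ everywhere or $f \ge Af$ everywhere.
In both cases, \eqref{eq:mass} forces $f = Af$ $\mu$-a.e.

Put $\hat\psi_\eps \coloneqq T_\mu f$ and $\hat\varphi_\eps \coloneqq Af$.
Then $\hat\varphi_\eps = T_\nu\hat\psi_\eps$ and, because $\hat\varphi_\eps = f$ $\mu$-a.e., also $\hat\psi_\eps = T_\mu\hat\varphi_\eps$.
These two equations are \eqref{eq:marg}.
Moving a constant between the potentials achieves \eqref{eq:norm} and leaves $u_\eps$ unchanged.
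The first bound in \eqref{eq:reg} holds since $\hat\psi_\eps$ and $c(x,\cdot)$ have modulus $\omega$.
Hence, $u_\eps(x,\cdot)$ has oscillation at most $2M$.
By \eqref{eq:marg}, it is neither everywhere positive nor everywhere negative, which gives the second bound.
\end{proof}

\begin{lemma}\label{lem:dual}
The pair $(\hat\varphi_\eps,\hat\psi_\eps)$ maximizes $D_\eps$, and
\begin{equation}\label{eq:value}
\OT_\eps(\mu,\nu) = \max D_\eps = \int_\X \hat\varphi_\eps \dx\mu + \int_\X \hat\psi_\eps \dx\nu .
\end{equation}
Every maximizer $(\varphi,\psi)$ with \eqref{eq:norm} satisfies $\varphi = \hat\varphi_\eps$ on $\supp(\mu)$ and $\psi = \hat\psi_\eps$ on $\supp(\nu)$.
\end{lemma}

\begin{proof}
Let $\pi \in \Pi(\mu,\nu)$ have density $\sigma$, let $\varphi,\psi \in C(\X)$, and put $v \coloneqq (\varphi\oplus\psi - c)/\eps$.
The marginal conditions on $\pi$ and \eqref{eq:young} give
\[
P_\eps(\pi) - D_\eps(\varphi,\psi) = \eps\int_{\X^2} \bigl(\sigma\log\sigma - \sigma - \sigma v + e^v\bigr) \dx(\mu\otimes\nu) \ge 0,
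\]
with equality exactly if $\sigma = e^v$ a.e.
By \eqref{eq:marg}, the density $\sigma = e^{u_\eps/\eps}$ defines a plan in $\Pi(\mu,\nu)$.
So this plan and $(\hat\varphi_\eps,\hat\psi_\eps)$ are optimal, and \eqref{eq:value} follows.
Any other maximizer also gives equality with this plan, whence $\varphi\oplus\psi = \hat\varphi_\eps\oplus\hat\psi_\eps$ on $\supp(\mu)\times\supp(\nu)$.
Integrating in $x$ and using \eqref{eq:norm} identifies $\psi$, and then $\varphi$.
\end{proof}

Consequently, statements about $(\hat\varphi_\eps,\hat\psi_\eps)$ apply on the supports to all optimal potentials with \eqref{eq:norm}.
With
\[
\hat\varphi_\infty(x) \coloneqq \int_\X c(x,\cdot) \dx\nu - \tfrac12\OT_\infty(\mu,\nu), \qquad
\hat\psi_\infty(y) \coloneqq \int_\X c(\cdot,y) \dx\mu - \tfrac12\OT_\infty(\mu,\nu),
\]
the theorem of Neumayer and Steidl takes the following quantitative form.

\begin{proposition}\label{prop:main}
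Let $c \in C(\X^2)$ and $\mu,\nu \in \mathcal P(\X)$.
\begin{itemize}
\item[i)] As $\eps \to \infty$, the potentials $\hat\varphi_\eps$ and $\hat\psi_\eps$ converge uniformly on $\X$ to $\hat\varphi_\infty$ and $\hat\psi_\infty$.
More precisely, for all $\eps>0$, each of the numbers
\[
\|\hat\varphi_\eps - \hat\varphi_\infty\|_\infty, \qquad
\|\hat\psi_\eps - \hat\psi_\infty\|_\infty, \qquad
\OT_\infty(\mu,\nu) - \OT_\eps(\mu,\nu)
\]
lies in $[0,4M^2/\eps]$.
\item[ii)] For all $\eps,r>0$, we have
\begin{equation}\label{eq:small}
0 \le \OT_\eps(\mu,\nu) - \OT(\mu,\nu) \le 2\omega(r) + \eps\log N(r),
\end{equation}
so that $\OT_\eps(\mu,\nu) \to \OT(\mu,\nu)$ as $\eps\to0$.
In this limit, every accumulation point of the restricted potentials in $C(\supp(\mu))\times C(\supp(\nu))$ extends to an optimal dual pair for $\OT(\mu,\nu)$ which satisfies \eqref{eq:norm}.
\end{itemize}
\end{proposition}

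\begin{proof}
i) Consider the averages
\[
a(x) \coloneqq \int_\X u_\eps(x,\cdot) \dx\nu, \qquad b(y) \coloneqq \int_\X u_\eps(\cdot,y) \dx\mu .
\]
By \eqref{eq:norm} and \eqref{eq:value},
\[
\hat\varphi_\eps - \hat\varphi_\infty = a - \int_\X a \dx\mu, \qquad
\hat\psi_\eps - \hat\psi_\infty = b, \qquad
\OT_\eps(\mu,\nu) - \OT_\infty(\mu,\nu) = \int_\X a \dx\mu .
\]
It therefore suffices to show that $a$ and $b$ take values in $[-4M^2/\eps,0]$.
Inserting $e^t \ge 1+t$ into \eqref{eq:marg} gives $a,b \le 0$.
For the lower bound, recall that $|u_\eps| \le 2M$, which already settles the case $\eps \le 2M$.
For $\eps > 2M$, we insert $e^t \le 1+t+t^2$, valid for $|t| \le 1$, and obtain
\[
1 \le 1 + \frac{a(x)}{\eps} + \frac{4M^2}{\eps^2},
\]
and likewise for $b$.

ii) Let $B \subset \X$ be a Borel set of diameter at most $r$ with $\nu(B)>0$.
For $x \in \X$ and $y \in B$, we restrict the first integral in \eqref{eq:marg} to $B$ and use \eqref{eq:reg} to get $1 \ge \nu(B)\, e^{(u_\eps(x,y) - 2\omega(r))/\eps}$.
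In other words,
\begin{equation}\label{eq:local}
u_\eps \le 2\omega(r) + \eps\log\frac{1}{\nu(B)} \qquad \text{on } \X\times B.
\end{equation}
Partition $\X$ into $N(r)$ Borel sets $B_j$ of diameter at most $r$.
Every $\pi \in \Pi(\mu,\nu)$ gives mass $\nu(B_j)$ to $\X\times B_j$.
Thus, \eqref{eq:value}, \eqref{eq:local} and the concavity of the logarithm imply
\begin{align*}
\OT_\eps(\mu,\nu) - \int_{\X^2} c \dx\pi = \int_{\X^2} u_\eps \dx\pi
&\le 2\omega(r) + \eps\sum_{j:\,\nu(B_j)>0} \nu(B_j)\log\frac1{\nu(B_j)}\\
&\le 2\omega(r) + \eps\log N(r).
\end{align*}
The supremum over $\pi$ gives the upper bound in \eqref{eq:small}, and the lower bound holds because $\KL \ge 0$.
Letting first $\eps \to 0$ and then $r \to 0$ proves the convergence of the values.

Now let $(\hat\varphi_0,\hat\psi_0)$ be the uniform limit of the restricted potentials along some sequence $\eps_k \to 0$.
Given $(x,y) \in \supp(\mu)\times\supp(\nu)$, apply \eqref{eq:local} to the open ball of radius $r/2$ around $y$.
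Letting first $k\to\infty$ and then $r\to0$, we get $\hat\varphi_0(x) + \hat\psi_0(y) \le c(x,y)$.
The identities \eqref{eq:norm} and \eqref{eq:value} pass to the limit, the latter giving equality in \eqref{eq:weak}.
Lemma~\ref{lem:ext} provides the extension.
\end{proof}

\begin{remark}\upshape\textbf{(Size of the bounds)}
Hoeffding's lemma \cite{H1963} states that $\log \mathbb E\, e^{Z} \le \mathbb E Z + \ell^2/8$ if the random variable $Z$ takes values in an interval of length $\ell$.
Using it with $\ell = 2M/\eps$ in place of the quadratic bound improves $4M^2/\eps$ in i) to $M^2/(2\eps)$.
For the norm over all of $\X$, this constant is optimal.
Indeed, for $\X = \{0,1\}$, $c(x,y) = M|x-y|$, $\mu = \delta_0$ and $\nu = \frac12(\delta_0+\delta_1)$, equations \eqref{eq:norm} and \eqref{eq:marg} give
\[
\hat\varphi_\infty(1) - \hat\varphi_\eps(1) = \eps\log\cosh(M/\eps) \sim \frac{M^2}{2\eps}, \qquad \eps \to \infty.
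\]
For $\X \subset \R^d$ and Lipschitz costs, the choice $r = \eps$ in \eqref{eq:small} recovers the known bound $d\,\eps\log(1/\eps) + O(\eps)$ as $\eps \to 0$, compare \cite{CPT2022,GCBCP2019}.
\end{remark}

\section{Sinkhorn divergence}\label{sec:sink}

With $\OT_0 \coloneqq \OT$, the \emph{Sinkhorn divergence} is defined for $\eps \in [0,\infty]$ by
\[
S_\eps(\mu,\nu) \coloneqq \OT_\eps(\mu,\nu) - \tfrac12\OT_\eps(\mu,\mu) - \tfrac12\OT_\eps(\nu,\nu).
\]
Proposition~\ref{prop:main} applies to $c=-K$ for every continuous kernel $K$.
This yields \cite[Cor.~6.1]{NS2020}.

\begin{corollary}\label{cor:discr}
Let $c = -K$, where $K \in C(\X^2)$ is symmetric and positive definite.
Then $S_\infty(\mu,\nu) = \frac12\mathcal D_K^2(\mu,\nu)$.
If this number is positive, the limits of the potentials satisfy
\[
\hat\varphi_K = \frac{\hat\varphi_\infty - \hat\psi_\infty}{\|\hat\varphi_\infty - \hat\psi_\infty\|_{H_K}} .
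\]
\end{corollary}

\begin{proof}
By the definitions and the symmetry of $K$, we have $S_\infty(\mu,\nu) = \frac12\int_{\X^2} K \dx(\xi\otimes\xi)$ and $\hat\varphi_\infty - \hat\psi_\infty = \int_\X K(x,\cdot)\dx\xi(x)$.
Now use \eqref{eq:discr}.
\end{proof}

\begin{remark}\upshape\textbf{(Conditionally positive definite kernels)}
In \cite[Cor.~6.2]{NS2020}, the quadratic form of $K$ is assumed to be non-negative only for weights with sum zero.
Fix $z \in \X$ and set
\[
\tilde K(x,y) \coloneqq K(x,y) - K(x,z) - K(z,y) + K(z,z).
\]
Adjoining the point $z$ with weight $-\sum_i a_i$ shows that $\tilde K$ is positive definite.
Since $\xi(\X) = 0$, both kernels have the same integral against $\xi\otimes\xi$.
Hence, Corollary~\ref{cor:discr} for $c = -\tilde K$ gives $S_\infty(\mu,\nu) = \frac12\int_{\X^2} K \dx(\xi\otimes\xi)$.
The limiting potentials are obtained by inserting $c = -\tilde K$ into the definitions of $\hat\varphi_\infty$ and $\hat\psi_\infty$.
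\end{remark}

Our bounds do not depend on the measures, so the $\Gamma$-convergence in \cite[Prop.~6.3]{NS2020} can be strengthened to uniform convergence.
To pass from one to the other, we use the classical fact that, for continuous costs on compact spaces, $\OT(\mu_n,\nu_n) \to \OT(\mu,\nu)$ whenever $\mu_n \weakly \mu$ and $\nu_n \weakly \nu$ weakly \cite[Thm.~1.51]{S2015}.
This fact is used nowhere else.

\begin{corollary}
For all $\eps,r>0$ and $\mu,\nu\in\mathcal P(\X)$,
\[
|S_\eps(\mu,\nu) - S_\infty(\mu,\nu)| \le \frac{4M^2}{\eps}, \qquad
|S_\eps(\mu,\nu) - S_0(\mu,\nu)| \le 2\omega(r) + \eps\log N(r).
\]
In the weak topology, $S_\eps(\cdot,\nu)$ $\Gamma$-converges to $S_\infty(\cdot,\nu)$ as $\eps\to\infty$ and to $S_0(\cdot,\nu)$ as $\eps\to0$.
\end{corollary}

\begin{proof}
Each difference has the form $e_1 - \frac12(e_2+e_3)$.
By Proposition~\ref{prop:main}, the errors $e_1,e_2,e_3$ lie in a common interval whose length is the asserted bound.
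The limits $S_\infty$ and $S_0$ are weakly continuous.
Hence, if $\eps_n \to \eps_* \in \{0,\infty\}$, then $S_{\eps_n}(\mu_n,\nu) \to S_{\eps_*}(\mu,\nu)$ for every sequence $\mu_n \weakly \mu$.
This contains both the $\liminf$ and the $\limsup$ condition of $\Gamma$-convergence.
\end{proof}

If $c$ is non-negative and vanishes on the diagonal, then $\OT(\mu,\mu) = \OT(\nu,\nu) = 0$, and the second limit is $S_0 = \OT$.

\section{Conclusions}\label{sec:concl}

Both limits of regularized OT can be read off from the marginal equations \eqref{eq:marg}, and these can be solved by a bounded increasing sequence of functions.
The resulting estimates involve only the oscillation of the cost for $\eps \to \infty$, and only its modulus of continuity and the covering numbers of $\X$ for $\eps \to 0$.
Like the original theorem, Proposition~\ref{prop:main}~ii) concerns accumulation points.
Whether the whole family of potentials converges as $\eps\to0$, a question raised in \cite{NS2020}, is not addressed here.
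For the optimal plans, Gw\'o\'zd\'z \cite{G2026} has shown that convergence can fail even for a Lipschitz cost on a compact space.

\end{document}
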